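\documentclass{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Gradient Signs without Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Rademacher forward gradient in dimension $n$ is known to get only $n/2+O(\sqrt n)$ gradient signs right. We determine what any method can achieve with $k$ exact, adaptively chosen directional derivatives. The minimax expected number of correct signs is exactly $(n+k)/2$. When the magnitudes of the coordinates lie within a factor $R\ge2$ of each other, it is $n/2+\Theta(k\Phi)$, where $\Phi^2R^{1-1/\Phi}=n/k$. Non-adaptive forward gradients on random blocks attain this rate, and they are also optimal up to a universal constant for every i.i.d.\ scale mixture of gradients.
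\end{abstract}

\section{Introduction}

\paragraph*{Context}
One pass of forward mode automatic differentiation returns a directional derivative $\langle\nabla f,v\rangle$. The \emph{forward gradient} $\langle\nabla f,v\rangle v$ turns this number into an estimate of $\nabla f\in\R^n$ \cite{baydin,silver}. Belouze \cite{belouze} observed that, with Rademacher tangents $v$, Adam and clipped SGD behave like sign descent. He therefore counted the coordinates on which the forward gradient has the correct sign, and bounded their expected number by
\begin{equation}\label{eq:belouze}
\frac n2+\sqrt{\frac n{2\pi}}+O(n^{-1/2}).
\end{equation}
This bound concerns one tangent, one tangent law and one way of using the answer. His paper ends by suggesting that an optimizer could steer its tangents with what it has already seen. We ask how far all such improvements can go.

\paragraph*{Results}
We allow $k\le n$ arbitrary adaptive tangents, exact real answers and arbitrary post-processing.
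\begin{enumerate}
\item The largest expected number of correct signs that can be guaranteed on all gradients with nonzero coordinates is \emph{exactly} $(n+k)/2$ (Theorem~\ref{thm:exact}). Nothing improves on reading $k$ partial derivatives and tossing coins for the others.

\item If all $|\partial_if|$ lie in $[1,R]$, with $R\ge2$, this number becomes
\[
\frac n2+\Theta(k\Phi),\qquad\text{where $\Phi\ge1$ solves}\quad\Phi^2R^{1-1/\Phi}=\frac nk
\]
(Theorem~\ref{thm:range}). The constants are absolute. As $R$ grows, the gain over chance passes from $\sqrt{nk/R}$ to $k$, and it has order $k\log(n/k)/\log\log(n/k)$ at $R=n/k$. One non-adaptive forward gradient attains the rate for all $R$ at once. The dense Rademacher forward gradient can miss it by a polynomial factor.

\item The limitation also holds law by law (Theorem~\ref{thm:law}). Let the coordinates of the gradient be i.i.d., following any Gaussian scale mixture, or any symmetric law smoothed by a random factor in $[1,2]$. Then non-adaptive forward gradients on disjoint blocks are optimal among all methods, up to a universal constant. This is true for the gain in correct signs, and also for the progress of a sign step on a linear objective, which is the second quantity studied in \cite{belouze}.
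\end{enumerate}

\paragraph*{Outline}
Section~\ref{sec:model} sets up the problem and reviews earlier work. Section~\ref{sec:law} analyzes block forward gradients, bounds what adaptive passes reveal, and proves the third result. Section~\ref{sec:worst} proves the two worst-case results. Appendix~\ref{sec:app} holds three short computations.

\section{Sign Estimation in Forward Mode}\label{sec:model}

\subsection{Methods and Scores}

We write $x\in\R^n$ for the unknown gradient and always assume that its coordinates are nonzero. Throughout, $1\le k\le n$ and $N=n/k$. Logarithms are natural, and $a\wedge b=\min(a,b)$.

\begin{definition}[$k$-pass method]
A \emph{$k$-pass method} chooses tangents $v_1,\dots,v_k\in\R^n$ and receives the answers $y_j=\langle x,v_j\rangle$. Each $v_j$ is a Borel function of a random seed and of $y_1,\dots,y_{j-1}$. The output $s\in[-1,1]^n$ is a Borel function of the seed and of all the answers. For $\beta\in[0,1]$, the \emph{score} of the method at $x$ is
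\[
S_\beta(x)=\E\sum_{i=1}^ns_i\sign(x_i)|x_i|^\beta .
\]
\end{definition}

Round each $s_i$ to a random sign with mean $s_i$. The expected number of correct signs is then $(n+S_0(x))/2$. The score $S_1(x)=\E\langle s,x\rangle$ is the decrease of the linear objective $\theta\mapsto\langle x,\theta\rangle$ under the step $-s$.

Exact answers can carry a great deal of information. If $x\in\{-1,1\}^n$, the single tangent $(1,2,4,\dots,2^{n-1})$ reveals every sign. Any obstruction must therefore come from uncertainty about the magnitudes.

\subsection{What Is Known}

The closest result is \eqref{eq:belouze}, which says that $S_0\le\sqrt{2n/\pi}+O(n^{-1/2})$ for one particular $1$-pass method. Since then, Fl\"ugel et al.\ \cite{flugel} have combined several tangents by orthogonal projection, and Ma and Huang \cite{ma} have described the tangent laws of minimum variance. Both works measure error in the Euclidean norm. Dbouk et al.\ \cite{dbouk} show that the second moments of zeroth-order Adam become nearly equal across coordinates.

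The adaptive sign estimation problem was formulated by Al-Dujaili and O'Reilly \cite{aldujaili} for black-box attacks. They recover all signs with $O(n)$ queries. They also quote a lower bound of $n/\log_2(n+1)$ queries for exact recovery from a Hamming distance oracle, which is a different model.

In compressed sensing, adaptivity is known to help \cite{ipw}. Arias-Castro, Cand\`es and Davenport \cite{acd} and Price and Woodruff \cite{pw} limit this help for the recovery of sparse vectors in noise. For a standard Gaussian $x$, a routine argument by rotation invariance gives $\E S_0=O(\sqrt{nk})$ for every method, and we do not claim that bound as new. We know of no smaller bound valid for all methods, nor of a matching rate for gradients with unequal scales.

\section{Optimality of Block Forward Gradients}\label{sec:law}

We first measure what a simple non-adaptive method achieves. We then show that $k$ passes can be sensitive to only $O(k)$ signs in total, and that the simple method spends this budget in an essentially optimal way.

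\subsection{Choice of Tangents}

Restricting tangents to blocks is a familiar way to reduce variance, see for instance \cite{zhang}. Here its purpose is to keep a few large coordinates from hiding all the others.

\begin{definition}[Block forward gradient]
For an integer $1\le m\le N$, draw $k$ disjoint blocks of $m$ coordinates uniformly at random. Let $v_j$ be standard Gaussian on the $j$-th block and zero elsewhere. The \emph{block forward gradient} of size $m$ is the unbiased estimator $g=\frac Nm\sum_j\langle x,v_j\rangle v_j$. The associated method outputs $s=\sign(g)$, with $\sign(0)=0$.
\end{definition}

We use this method in two settings. If $x$ has i.i.d.\ coordinates, let $X_1,\dots,X_m$ be independent copies of $|x_1|$. If $x$ is fixed, let them be sampled without replacement from $|x_1|,\dots,|x_n|$. In both cases write $X=X_1$ and, for $t>0$,
\[
G_m=m\,\E\frac{X_1^{1+\beta}}{\sqrt{X_1^2+\dots+X_m^2}},\qquad
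r(t)=\E\Big[X^\beta\Big(1\wedge\frac Xt\Big)\Big],\qquad
c(t)=\E\Big[\Big(1\wedge\frac Xt\Big)^2\Big].
\]
One may read $r(t)$ and $c(t)$ as the reward and the cost of observing one coordinate at noise level $t$. For real $z\in[1,N]$, put $m(z)=\max(1,\lfloor z/2\rfloor)$, so that $z/4\le m(z)\le N$.

\begin{lemma}[Score of a block forward gradient]\label{lem:block}
The block forward gradient of size $m$ has expected score at least $\frac2\pi kG_m$. Moreover, if $z\in[1,N]$ and $zc(t)\le1$, then $G_{m(z)}\ge zr(t)/12$.
\end{lemma}

\begin{proof}
Let $i$ lie in the block $I$, with tangent $v$. The centered Gaussian variables $v_i$ and $\langle x,v\rangle$ have correlation $x_i/\|x_I\|_2$. Sheppard's arcsine formula gives
\[
\E[s_i\sign(x_i)\mid x,I]=\frac2\pi\arcsin\frac{|x_i|}{\|x_I\|_2}\ge\frac2\pi\,\frac{|x_i|}{\|x_I\|_2},
\]
which proves the first claim.

Now let $m=m(z)$ and $\Sigma=\sum_{j=2}^m(1\wedge X_j/t)^2$. If $m=1$ then $\Sigma=0$. Otherwise, given the first sample, $\Sigma$ has mean at most $mc(t)\le1/2$. For sampling without replacement this uses $\frac{m-1}{n-1}\le\frac mn$. Thus $\Sigma<1$ with conditional probability at least $1/2$. On that event $\sum_{j\ge2}X_j^2<t^2$, and
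\[
\frac{X_1}{\sqrt{X_1^2+\dots+X_m^2}}\ge\frac{X_1}{\sqrt{X_1^2+t^2}}\ge\frac1{\sqrt2}\Big(1\wedge\frac{X_1}t\Big).
\]
Hence $G_m\ge mr(t)/(2\sqrt2)\ge zr(t)/12$.
\end{proof}

\subsection{What Adaptive Passes Reveal}

Our impossibility results use the following random gradients.

\begin{definition}[Scale mixture]
A random $x\in\R^n$ is a \emph{scale mixture} if $x_i=a_iu_i$, where the $2n$ variables $a_i,u_i$ are independent, the $a_i$ share a symmetric law on $\R\setminus\{0\}$, and the $u_i$ share one of the two densities
\[
p(u)=\frac{e^{-u^2/2}}{\sqrt{2\pi}}\quad\text{(Gaussian case)},\qquad
p(u)=2\sin^2(\pi u)\,\mathbf 1_{[1,2]}(u)\quad\text{(bounded case)}.
\]
\end{definition}

The Gaussian case contains the Laplace, Student and symmetric stable laws. The bounded case approximates any symmetric law on $\R\setminus\{0\}$ within a factor $2$. Its density is the one commonly used with the van Trees inequality \cite{tsybakov}. Both densities are log-concave.

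As in \cite{pw}, we orthonormalize the tangents and add a vanishing Gaussian perturbation. Call \emph{channel} a family of probability densities in $y\in\R^k$, one for every $x\in\R^n$, of the form
\begin{equation}\label{eq:channel}
Q_y(x)=(2\pi\eta^2)^{-k/2}\exp\Big(-\frac{\|y-V_yx\|_2^2}{2\eta^2}\Big),
\end{equation}
where $\eta>0$ and the $k\times n$ matrix $V_y$ is a Borel function of $y$. The next property is proved in the appendix.

\begin{property}\label{prop:channel}
Let $x$ be a scale mixture with $\E|x_1|^\beta<\infty$. Suppose that $\E\sum_is_i(y)\sign(x_i)|x_i|^\beta\le B$ for every channel and every Borel $s:\R^k\to[-1,1]^n$, where $y$ has density $Q_y(x)$ given $x$. Then $\E S_\beta(x)\le B$ for every $k$-pass method.
\end{property}

Fix a channel. Adaptivity now appears only through the dependence of $V_y$ on $y$, so it plays no role in an argument made for each $y$ separately.

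Given $i$ and the other scales $a_{-i}$, let $q_i(\xi)=q_i(\xi;y)$ be the density of $y$ when $x_i$ is set to $\xi\in\R$. That is, we average $Q_y(x)$ over $u_{-i}$. Pr\'ekopa's theorem \cite{prekopa} states that integrating a log-concave function over some of its variables gives a log-concave function. Hence \emph{$\xi\mapsto q_i(\xi;y)$ is positive and log-concave for every $y$}. Define the squared Hellinger distance
\[
H_i(\xi,\xi')=1-\int\sqrt{q_i(\xi)q_i(\xi')}\,dy=\frac12\int\Big(\sqrt{q_i(\xi)}-\sqrt{q_i(\xi')}\Big)^2dy,
\]
and, for $\xi\ge0$,
\[
D_i(\xi)=-\log\frac{q_i(\xi)\wedge q_i(-\xi)}{q_i(0)},\qquad w_i(\xi)=1-e^{-D_i(\xi)}.
\]
For each $y$, the function $D_i$ is convex, as a maximum of two convex functions. It vanishes at $0$, and it is nonnegative because $q_i(\xi)q_i(-\xi)\le q_i(0)^2$. We write $\E_i^0$ for integration against $q_i(0;y)\,dy$. None of these objects depends on $a_i$. The following inequalities are also proved in the appendix.

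\begin{property}\label{prop:one}
For all $\xi\ge0$:
\begin{enumerate}
\item[(a)] $\frac12\int s_i(y)\,(q_i(\xi)-q_i(-\xi))\,dy\le\E_i^0w_i(\xi)$;
\item[(b)] $\E_i^0[w_i(\xi)^2]\le4H_i(-\xi,\xi)$.
\end{enumerate}
Moreover, for real $\xi_0,\xi_1$:
\begin{enumerate}
\item[(c)] $H_i(\xi,\xi')\le2H_i(\xi_0,\xi_1)$ whenever $\xi$ and $\xi'$ lie between $\xi_0$ and $\xi_1$.
\end{enumerate}
\end{property}

In the Gaussian case these objects are explicit. We have $q_i(\xi)=q_i(0)e^{b_i\xi-\gamma_i\xi^2/2}$, where $b_i\in\R$ and $\gamma_i\ge0$ depend on $(y,a_{-i})$ only. Given $(a,y)$, the variable $u_i$ is Gaussian with mean $\mu_i$ and variance $1-\ell_i$, where
\begin{equation}\label{eq:posterior}
\mu_i=\frac{a_ib_i}{1+a_i^2\gamma_i},\qquad1-\ell_i=\frac1{1+a_i^2\gamma_i}.
\end{equation}
The precision matrix of $u$ given $(a,y)$ is the identity plus a positive semidefinite matrix of rank at most $k$, so its inverse has trace at least $n-k$. Together with $\E u_i^2=1$, this gives
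\begin{equation}\label{eq:trace}
\sum_i\ell_i\le k,\qquad\E[\mu_i^2\mid a]=\E[\ell_i\mid a].
\end{equation}

We come to the main lemma. Sums of Hellinger distances over single flips are the usual ingredient of Assouad's method \cite{tsybakov}. Here we need a bound that is uniform in the scales $a$ and in the noise level $\eta$.

\begin{lemma}[Sensitivity budget]\label{lem:budget}
For every channel and every $a\in(\R\setminus\{0\})^n$,
\[
\sum_{i=1}^n\E\big[H_i(-|x_i|,|x_i|)\bigm|a\big]\le46080\,k.
\]
\end{lemma}

\begin{proof}
Replacing $V_y$ by $V_y\diag(a)$, we may assume $x=u$. The Gaussian case follows from \eqref{eq:trace} and is treated in the appendix. In the bounded case, the idea is to hide a large move of one coordinate behind small moves of the others. This fails for coordinates that the answers place near the ends of $[1,2]$, so we must also count those.

Let $\Delta_i=\sup\{H_i(\xi,\xi'):\xi,\xi'\in[-2,2]\}\le1$. It suffices to bound $\sum_i\Delta_i$. The density of $y$ is $F(y)=\int p(t)q_i(t)\,dt$, for any $i$. Put
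\[
\kappa_i(y)=1-\frac1{F(y)}\int p(t)\sqrt{q_i(t-4)\,q_i(t+4)}\,dt\ \le1.
\]
For $t\in[1,2]$ we have $[-2,2]\subset[t-4,t+4]$. Averaging Property~\ref{prop:one}(c) over $t\sim p$ gives
\begin{equation}\label{eq:deltakappa}
\Delta_i\le2\,\E\kappa_i .
\end{equation}

\emph{Step 1: the price of a small move.}
Let $\psi=2\pi^2/p$ on $(1,2)$, so that $\int\psi p=2\pi^2<20$. For $u\in(1,2)$ and $h\in\R$,
\begin{equation}\label{eq:shift}
1-\psi(u)h^2\le\frac{\sqrt{p(u+h)p(u-h)}}{p(u)}\le1 .
\end{equation}
Indeed, if both $u\pm h$ lie in $[1,2]$, the square root equals $p(u)-2\sin^2(\pi h)$. Otherwise it is zero and $u$ is within $|h|$ of an endpoint, so $p(u)\le2\pi^2h^2$.

\emph{Step 2: counting the coordinates that are expensive to move.}
Call $i$ \emph{bad} for $y$ if $\E[\psi(u_i)\mid y]>360$, and let $A_i$ be the set of such $y$. For $t,t'\in[1,2]$,
\[
q_i(t)\le2q_i(t')+2\Big(\sqrt{q_i(t)}-\sqrt{q_i(t')}\Big)^2.
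\]
Integrating over $A_i$ and averaging over $t'\sim p$ gives $\P(A_i\mid u_i=t)\le2\P(A_i)+4\Delta_i$. Hence
\[
360\,\P(A_i)\le\E[\psi(u_i)\mathbf 1_{A_i}]\le20\big(2\P(A_i)+4\Delta_i\big),
\]
that is,
\begin{equation}\label{eq:bad}
\P(A_i)\le\Delta_i/4 .
\end{equation}

\emph{Step 3: hiding the other coordinates.}
Fix $y$, and let $J$ be the set of coordinates that are not bad. Let $\Pi$ be the orthogonal projector of $\R^J$ onto the span of the rows of $V_y$ restricted to $J$. Its diagonal entries, the leverage scores, satisfy $\sum_{i\in J}\Pi_{ii}\le k$. For $i\in J$ with $\Pi_{ii}\le1/2$, set
\[
z=\frac{\Pi e_i-\Pi_{ii}e_i}{1-\Pi_{ii}},
\]
extended by zero outside $J$. Then $z$ is supported in $J\setminus\{i\}$, $V_yz=V_ye_i$, and $\|z\|_2^2=\Pi_{ii}/(1-\Pi_{ii})\le2\Pi_{ii}$. Since $Q_y(u)$ depends on $u$ only through $V_yu$, a change of variables gives
\[
q_i(u_i\pm4)=\int Q_y(u)\prod_{j\ne i}p(u_j\mp4z_j)\,du_{-i}.
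\]
Apply the Cauchy--Schwarz inequality, then \eqref{eq:shift}, then the bound $\prod_j(1-\epsilon_j)\ge1-\sum_j\epsilon_j$ for $\epsilon_j\in[0,1]$:
\begin{align*}
\sqrt{q_i(u_i-4)\,q_i(u_i+4)}
&\ge\int Q_y(u)\prod_{j\ne i}\sqrt{p(u_j+4z_j)\,p(u_j-4z_j)}\;du_{-i}\\
&\ge\int_{(1,2)^{n-1}}Q_y(u)\Big(1-16\sum_{j\ne i}\psi(u_j)z_j^2\Big)\prod_{j\ne i}p(u_j)\,du_{-i}.
\end{align*}
Integrate against $p(u_i)$ and divide by $F(y)$. As $z$ vanishes on the bad coordinates,
\[
\kappa_i(y)\le16\sum_jz_j^2\,\E[\psi(u_j)\mid y]\le11520\,\Pi_{ii}.
\]
The bound $\kappa_i(y)\le11520\,\Pi_{ii}$ is trivial when $\Pi_{ii}>1/2$. Therefore
\[
\sum_{i=1}^n\kappa_i(y)\le\#\{i:y\in A_i\}+11520\,k .
\]
Taking expectations and using \eqref{eq:deltakappa} and \eqref{eq:bad}, we obtain $\sum_i\Delta_i\le\frac12\sum_i\Delta_i+23040\,k$, which proves the lemma.
\end{proof}

\subsection{Adaptivity Gains Only a Constant}

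A method would like to spend its budget evenly over large and small coordinates. The convexity of $D_i$ prevents this: a method that is sensitive to a small value of $x_i$ is at least proportionally sensitive to a large one. The next lemma makes this quantitative.

\begin{lemma}[Reward against cost]\label{lem:master}
Let $x$ be a scale mixture with $\E|x_1|^\beta<\infty$. Suppose that $\lambda>0$ satisfies
\begin{equation}\label{eq:hyp}
r(t)\le\lambda\big(c(t)+1/N\big)\qquad\text{for all }t>0.
\end{equation}
Then every $k$-pass method has $\E S_\beta(x)\le C_0\lambda k$, with $C_0=6\cdot10^5$.
\end{lemma}

\begin{proof}
We first show that every convex $D:[0,\infty)\to[0,\infty)$ with $D(0)=0$ satisfies
\begin{equation}\label{eq:convex}
\E\big[X^\beta(1\wedge D(X))-\lambda(1\wedge D(X))^2\big]\le\lambda/N .
\end{equation}
On $(0,\infty)$, the function $f_1(\xi)=D(\xi)/\xi$ is nondecreasing and $f_2(\xi)=\xi^{\beta-1}/(2\lambda)$ is nonincreasing. Hence $\min(f_1,f_2)(\xi)\le\max(f_1,f_2)(\xi')$ for all $\xi,\xi'$. Put $\tau=\sup_\xi\min(f_1,f_2)(\xi)$. Then, for every $\xi>0$, the number $\tau\xi$ lies between $D(\xi)$ and $\xi^\beta/(2\lambda)$.

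The function $d\mapsto\xi^\beta(1\wedge d)-\lambda(1\wedge d)^2$ is nondecreasing up to $d=\xi^\beta/(2\lambda)$ and nonincreasing afterwards. So the left side of \eqref{eq:convex} does not decrease when $D(X)$ is replaced by $\tau X$. It then equals $0$ if $\tau=0$, and $r(1/\tau)-\lambda c(1/\tau)$ otherwise. Thus \eqref{eq:hyp} implies \eqref{eq:convex}.

Now fix a channel, an index $i$ and the scales $a_{-i}$. The coordinate $x_i$ is symmetric and independent of $(a_{-i},u_{-i})$. By Property~\ref{prop:one}(a), its contribution to the score is at most $\E_i^0\,\E_X[X^\beta w_i(X)]$, where $X\sim|x_1|$ is now independent of $y$. We have $w_i\le1\wedge D_i\le w_i/(1-e^{-1})\le\sqrt3\,w_i$. Applying \eqref{eq:convex} for each $y$, and then Property~\ref{prop:one}(b), bounds the contribution by
\[
\frac\lambda N+3\lambda\,\E_X\E_i^0[w_i(X)^2]\le\frac\lambda N+12\lambda\,\E_XH_i(-X,X).
\]
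Average over $a_{-i}$ and sum over $i$. By Lemma~\ref{lem:budget}, the total is at most $(1+12\cdot46080)\lambda k\le C_0\lambda k$. Property~\ref{prop:channel} completes the proof.
\end{proof}

\begin{theorem}[Optimality for every scale mixture]\label{thm:law}
Let $\beta\in[0,1]$, and let $x$ be a scale mixture with $\E|x_1|^\beta<\infty$. Put $G^*=\max_{1\le m\le n/k}G_m$. Then
\[
\frac2\pi\,kG^*\le\sup_{k\text{-pass methods}}\E S_\beta(x)\le12\,C_0\,kG^*,
\]
and a block forward gradient achieves the left-hand bound.
\end{theorem}

\begin{proof}
The left inequality is the first part of Lemma~\ref{lem:block}. Its second part, with $z=\min(N,1/c(t))$, gives $r(t)\le12G^*/z\le12G^*(c(t)+1/N)$. So Lemma~\ref{lem:master} applies with $\lambda=12G^*$.
\end{proof}

Write $x_{1:m}=(x_1,\dots,x_m)$. Up to universal constants, the best possible scores are therefore
\[
k\max_{m\le n/k}\E\frac{\|x_{1:m}\|_1}{\|x_{1:m}\|_2}\quad\text{for }\beta=0,
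\qquad
k\,\E\|x_{1:\lfloor n/k\rfloor}\|_2\quad\text{for }\beta=1.
\]
This addresses the closing suggestion of \cite{belouze} on linear objectives. There, an optimizer that sees one directional derivative per iteration, and takes steps in $[-1,1]^n$, is a $k$-pass method at its $k$-th iteration. However it biases its tangents, its expected progress at that iteration is at most a constant times that of a block forward gradient with $k$ passes.

\section{Mistakes in the Worst Case}\label{sec:worst}

\subsection{The Curse of Dynamic Range}

Let $\mathcal X_R=\{x\in\R^n:1\le|x_i|\le R\text{ for all }i\}$. The function $A\mapsto A^2R^{1-1/A}$ increases from $1$ to $\infty$ on $[1,\infty)$. Hence there is a unique $\Phi\ge1$ with
\[
\Phi^2R^{1-1/\Phi}=N .
\]
Three regimes can be read from this equation as $N\to\infty$.
\begin{itemize}
\item If $R\le N/\log^2N$, then $\sqrt{N/R}\le\Phi\le\sqrt{eN/R}$.
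\item If $R=N$, then $2\Phi\log\Phi=\log N$.
\item If $R=N^{1+\varepsilon}$ with $\varepsilon>0$ fixed, then $\Phi\to1+1/\varepsilon$.
\end{itemize}

The best block size depends on the unknown gradient, so we draw it at random. Subsampling at all geometric rates is a standard device in streaming algorithms \cite{iw}.

\begin{definition}[Multiscale forward gradient]
With probability $1/2$ let $z=N$, and otherwise let $z=N^U$ with $U$ uniform on $[0,1]$. The \emph{multiscale forward gradient} is the block forward gradient of size $m(z)$.
\end{definition}

This method is non-adaptive and does not depend on $R$. Its output is unchanged when $x$ is multiplied by a positive number.

\begin{theorem}[Minimax rate]\label{thm:range}
For all $1\le k\le n$ and $R\ge2$,
\[
\frac{k\Phi}{48\pi}\le\sup_{k\text{-pass methods}}\ \inf_{x\in\mathcal X_R}S_0(x)\le3\,C_0\,k\Phi ,
\]
and the multiscale forward gradient achieves the left-hand bound.
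\end{theorem}

\begin{proof}
We take $\beta=0$ throughout.

\emph{No method does better.}
Put $R'=R/2$ and $\epsilon=\Phi^2/N=R^{1/\Phi-1}\le1$. Let $\sigma\in[1,R']$ be the random variable with
\[
\P(\sigma>t)=1\wedge\Big(\frac{t^{1/\Phi-1}}\Phi+\epsilon\Big)\qquad\text{for }1\le t<R'.
\]
It has an atom of mass at least $\epsilon$ at $R'$. Integrating its tail gives
\begin{equation}\label{eq:tail}
\E[\sigma\wedge t]\le t^{1/\Phi}+\epsilon t\qquad\text{for }1\le t\le R'.
\end{equation}
Define $r_\sigma$ and $c_\sigma$ like $r$ and $c$, with $\sigma$ in place of $X$. We check that $r_\sigma(t)\le\frac32\Phi\,(c_\sigma(t)+1/N)$ for all $t>0$.
\begin{itemize}
\item If $t\le1$, then $r_\sigma(t)=c_\sigma(t)=1$.
\item If $1<t<R'$, then \eqref{eq:tail} gives $r_\sigma(t)\le1\wedge(t^{1/\Phi-1}+\epsilon)\le\Phi\,\P(\sigma>t)\le\Phi\,c_\sigma(t)$.
\item If $t\ge R'$, then \eqref{eq:tail} gives $\E\sigma\le R^{1/\Phi}+\epsilon R'=3\epsilon R'$. Hence $r_\sigma(t)\le3\epsilon R'/t$, while
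\[
c_\sigma(t)+\frac1N\ge\frac{\epsilon R'^2}{t^2}+\frac\epsilon{\Phi^2}\ge\frac{2\epsilon R'}{\Phi t}.
\]
\end{itemize}
Take the bounded scale mixture with $|a_i|\sim\sigma$. It lies in $\mathcal X_R$, and it has $r\le2r_\sigma$ and $c\ge c_\sigma$. So \eqref{eq:hyp} holds with $\lambda=3\Phi$. By Lemma~\ref{lem:master}, every method has average score at most $3C_0k\Phi$, and its worst score is no larger.

\emph{The multiscale forward gradient achieves the rate.}
If $N=1$, it reads all coordinates and has score $n=k\Phi$. Assume $N>1$, fix $x\in\mathcal X_R$, and rescale so that $\min_i|x_i|=1$. Then $c=1$ on $(0,1]$. On $[1,\infty)$, the function $c$ is continuous, piecewise smooth and strictly decreasing to $0$.

Let $Z(t)=\int_0^tc$. The integral $\int_0^t(1\wedge X/t')^2\,dt'$ equals $t$ if $t\le X$, and $2X-X^2/t$ otherwise. Hence
\[
t\,r(t)=\E[X\wedge t]\le Z(t)\le2t\,r(t).
\]
For $z\in[1,N]$, let $t\ge1$ solve $c(t)=1/z$, and put
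\[
\rho(z)=\frac{Z(t)}{t\,c(t)}\ge1 .
\]
Lemma~\ref{lem:block} gives $G_{m(z)}\ge\rho(z)/24$. Let
\[
\bar\rho=\frac1{\log N}\int_1^N\rho(z)\,\frac{dz}z,\qquad A=\max(\rho(N),\bar\rho)\ge1.
\]
The score is at least $\frac2\pi k\cdot\frac{\rho(N)+\bar\rho}{48}\ge\frac{kA}{24\pi}$. It remains to show that $\Phi\le2A$.

Let $T$ solve $c(T)=1/N$. Then $T^2/N=\E[(X\wedge T)^2]\le R\,Z(T)$ and $\rho(N)=NZ(T)/T$. It follows that
\begin{equation}\label{eq:Zupper}
Z(T)\le\rho(N)^2R/N\le A^2R/N .
\end{equation}
Next put $Y(t)=Z(t)-tc(t)$. On $[1,T]$ we have $Y(1)=0$, $Y'=-tc'\ge0$ and $Z\ge\max(1,Y)$. Substituting $z=1/c(t)$,
\[
\int_1^N\frac{dz}{z\rho(z)}=\int_1^T\frac{Y'(t)}{Z(t)}\,dt\le\int_0^{Z(T)}\frac{dY}{\max(1,Y)}=1+\log Z(T).
\]
The Cauchy--Schwarz inequality then gives $\log N\le\bar\rho\,(1+\log Z(T))$, so $N^{1/A}\le eZ(T)$. With \eqref{eq:Zupper} we obtain $N^{1+1/A}\le eA^2R$, and therefore
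\[
N\le eA^2R^{1-1/(A+1)}\le(2A)^2R^{1-1/(2A)} .
\]
By the definition of $\Phi$, this means $\Phi\le2A$.
\end{proof}

Rademacher tangents minimize the variance among the laws considered in \cite{belouze}, but they can be far from this rate. Take $k=1$, $R=2\sqrt{n\log n}$ and $x=(R,1,\dots,1)$. By Hoeffding's inequality, the signs of $\langle x,v\rangle v$ are $(v_1v_i)_{i\le n}$ except with probability at most $2/n^2$, where $v_i$ denotes the $i$-th coordinate of $v$. So $S_0(x)\le1+4/n$. The multiscale forward gradient has score $\Omega((n/\log n)^{1/4})$ on all of $\mathcal X_R$.

\subsection{Unbounded Dynamic Range}

As $R\to\infty$ we have $\Phi\to1$, and Theorem~\ref{thm:range} bounds the minimax score by a multiple of $k$. In this limit we can identify it exactly.

\begin{theorem}[Exact minimax value]\label{thm:exact}
For all $1\le k\le n$,
\[
\sup_{k\text{-pass methods}}\ \inf_{x\in(\R\setminus\{0\})^n}S_0(x)=k .
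\]
Equivalently, the minimax expected number of correct signs is $(n+k)/2$.
\end{theorem}

\begin{proof}
Reading $k$ coordinates gives score $k$. For the converse, take the Gaussian scale mixture with $\log|a_i|$ uniform on $[0,L]$. We show that, for large $L$, the contribution of coordinate $i$ to the score barely exceeds $\E\ell_i$.

Fix a channel, an index $i$, the scales $a$ and a number $\delta\in(0,1)$. Write $\sigma=|a_i|$ and $\nu=|b_i|+\sqrt{\gamma_i}$. Here $D_i(\xi)=|b_i|\xi+\gamma_i\xi^2/2$, and $x_i\sim\mathcal N(0,\sigma^2)$ given $a$. Property~\ref{prop:one}(a), the bound $w_i\le1\wedge D_i$ and Jensen's inequality give
\begin{equation}\label{eq:reward}
\E[s_i\sign(x_i)\mid a]\le\E_i^0\big[1\wedge(\sigma|b_i|+\sigma^2\gamma_i/2)\big]\le\E_i^0[1\wedge2\sigma\nu].
\end{equation}

Let $\Omega$ be the set of $y$ for which $1-\ell_i\ge\delta$ and $|\mu_i|\le1/\delta$. By \eqref{eq:trace} and Chebyshev's inequality, $\P(|\mu_i|>1/\delta\mid a)\le\delta^2$. Hence $\E[1-\ell_i\mid a]\le2\delta+\P(\Omega\mid a)$. On $\Omega$, formula \eqref{eq:posterior} gives $\sigma^2\gamma_i\le\delta^{-1}$ and $\sigma|b_i|\le\delta^{-2}$, so $\sigma\nu\le2\delta^{-2}$. The density of $y$ given $a$ is $\int p(u)q_i(\sigma u)\,du\le q_i(0)e^{\sigma^2b_i^2/2}$. Therefore
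\begin{equation}\label{eq:cost}
1-\E[\ell_i\mid a]\le2\delta+\E_i^0\big[e^{(\sigma\nu)^2/2}\,\mathbf 1\{\sigma\nu\le2\delta^{-2}\}\big].
\end{equation}
Adding \eqref{eq:reward} and \eqref{eq:cost} gives
\[
\E[s_i\sign(x_i)-\ell_i\mid a]\le2\delta+\E_i^0\chi(\sigma\nu),\qquad
\chi(t)=(1\wedge2t)-1+e^{t^2/2}\,\mathbf 1\{t\le2\delta^{-2}\}.
\]
The function $\chi$ is nonnegative and bounded on $[0,\infty)$. It is $O(t)$ near $0$ and vanishes for $t>2\delta^{-2}$. So $K_\delta=\int_0^\infty\chi(t)\,dt/t$ is finite.

Neither $\E_i^0$ nor $\nu$ depends on $a_i$, so we may average over $\sigma$ first. For every $\nu\ge0$,
\[
\frac1L\int_1^{e^L}\chi(\sigma\nu)\,\frac{d\sigma}\sigma\le\frac{K_\delta}L .
\]
Average over $a_{-i}$, sum over $i$, and use $\sum_i\ell_i\le k$. By Property~\ref{prop:channel}, every $k$-pass method satisfies
\[
\E S_0(x)\le k+n\,(2\delta+K_\delta/L).
\]
The coordinates of $x$ are almost surely nonzero. Letting $L\to\infty$ and then $\delta\to0$ proves the theorem.
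\end{proof}

\section{Conclusion}

A gain of order $\sqrt n$ per pass, as in \eqref{eq:belouze}, can be guaranteed only when the coordinates of the gradient have comparable sizes. The gain that can be guaranteed decreases with their dynamic range, down to exactly half a sign per pass. At every range $R\ge2$, and for every scale mixture, adaptive tangents and elaborate post-processing improve on block forward gradients by at most a constant factor.

Several questions remain. The constant $C_0$ is large and we have not tried to optimize it, so our results leave room for constant-factor gains that could matter in practice. Theorem~\ref{thm:law} assumes independent, identically distributed coordinates, whereas the gradients of neural networks have structure that a method may exploit. Finally, our bounds concern a fixed gradient. Turning them into convergence bounds for sign descent on curved objectives would require control of the information carried from one point to the next.

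\appendix
\section{Appendix}\label{sec:app}

\subsection*{Proof of Property~\ref{prop:channel}}

\begin{proof}
By conditioning on the seed, we may assume that the method is deterministic. We may also assume that its tangents are orthonormal. Indeed, the answer along the span of the earlier tangents is already known, so it suffices to query the normalized orthogonal component of the new tangent. If that component is zero, we use instead the component of the first coordinate vector outside the span, and ignore the answer.

Run the method on $x+\eta\zeta$, where $\zeta\sim\mathcal N(0,I_n)$ is independent of $x$. Given $x$ and the earlier answers, $\langle\zeta,v_j\rangle$ is standard normal, since $v_j$ is a unit vector orthogonal to the earlier tangents. So the answers have the density \eqref{eq:channel}, where the $j$-th row of $V_y$ is $v_j(y_1,\dots,y_{j-1})$.

Let $\hat s(z)$ be the output of the method on input $z$. Let $h_i\in L^1(\R^n)$ be the density of $x$ multiplied by $\sign(x_i)|x_i|^\beta$, and let $\varphi_\eta$ be the density of $\eta\zeta$. The hypothesis gives $\sum_i\int\hat s_i\,(h_i*\varphi_\eta)\le B$. As $\eta\to0$, we have $h_i*\varphi_\eta\to h_i$ in $L^1$. Since $|\hat s_i|\le1$, it follows that $\E S_\beta(x)=\sum_i\int\hat s_ih_i\le B$.
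\end{proof}

\subsection*{Proof of Property~\ref{prop:one}}

\begin{proof}
(a) The left side is at most the total variation distance $1-\int q_i(\xi)\wedge q_i(-\xi)\,dy$, which equals $\E_i^0w_i(\xi)$.

(b) Let $\alpha\le\alpha'$ be the two numbers $\sqrt{q_i(\pm\xi)/q_i(0)}$. Log-concavity gives $\alpha\alpha'\le1$. With $w=w_i(\xi)=1-\alpha^2\in[0,1]$,
\[
w^2=w(1-\alpha\alpha')+w\alpha(\alpha'-\alpha)\le(1-\alpha\alpha')+\frac{w^2}2+\frac{(\alpha'-\alpha)^2}2 .
\]
So $w^2\le2(1-\alpha\alpha')+(\alpha'-\alpha)^2$. Under $\E_i^0$, each of these two terms has mean $2H_i(-\xi,\xi)$.

(c) Write $(\xi+\xi')/2=(1-t)\xi_0+t\xi_1$ with $t\in[0,1]$. Log-concavity, applied at $\xi$ and at $\xi'$, gives $\sqrt{q_i(\xi)q_i(\xi')}\ge q_i(\xi_0)^{1-t}q_i(\xi_1)^t$. Thus $H_i(\xi,\xi')\le\phi(t)$, where
\[
\phi(t)=1-\int q_i(\xi_0)^{1-t}q_i(\xi_1)^t\,dy .
\]
The function $\phi$ is concave, and it is nonnegative on $[0,1]$ by H\"older's inequality. Hence $\phi(t)\le\phi(t)+\phi(1-t)\le2\phi(1/2)=2H_i(\xi_0,\xi_1)$.
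\end{proof}

\subsection*{The Gaussian case of Lemma~\ref{lem:budget}}

\begin{proof}
As in the bounded case, we may assume $x=u$. For every real $t$, we have $\sqrt{q_i(-t)q_i(3t)}=q_i(t)e^{-2\gamma_it^2}$. Property~\ref{prop:one}(c) therefore gives
\[
\E H_i(-|u_i|,|u_i|)\le2\,\E H_i(-u_i,3u_i)=2\,\E\big[1-e^{-2\gamma_iu_i^2}\big],
\]
where the last expectation is over the joint law of $(u_i,y)$. Recall that $\ell_i=\gamma_i/(1+\gamma_i)$. If $\gamma_i\ge1$ then $2\ell_i\ge1$, and otherwise $\gamma_i\le2\ell_i$. In both cases $1-e^{-2\gamma_iu_i^2}\le2\ell_i+4\ell_iu_i^2$. By \eqref{eq:trace},
\[
\E[\ell_iu_i^2]=\E[\ell_i(\mu_i^2+1-\ell_i)]\le\E\mu_i^2+\E\ell_i=2\,\E\ell_i .
\]
Hence $\sum_i\E H_i(-|u_i|,|u_i|)\le20\sum_i\E\ell_i\le20k$.
\end{proof}

\end{document}
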